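# POLYAK'S GRADIENT METHOD WITH RANDOM RELAXATION: FINITE TERMINATION AND ASYMPTOTIC ACCELERATION FOR SPLIT CONVEX FEASIBILITY UNDER INTERIORITY CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Polyak's gradient method for the split convex feasibility problem in real Hilbert spaces, with relaxation parameters drawn independently and uniformly from $(0,4)$. Under Slater's condition, the method almost surely stops at an exact solution after finitely many steps. Under a relative interior condition, and a closed range condition that is automatic in finite dimensions, it almost surely stops or converges strongly with asymptotic factor at most $\exp(-c/\sqrt\kappa)$. Here $c>0$ is an absolute constant and $\kappa$ is the condition number of the linear problem obtained by replacing the sets by their closed affine hulls. Apart from these hulls, the shapes of the sets do not enter the bound, and the order $1/\sqrt\kappa$ is sharp. The method uses neither momentum nor the operator norm.

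**Keywords.** Split feasibility problem; Polyak step size; Random relaxation; Finite termination; Acceleration.

**2020 Mathematics Subject Classification.** 47J25, 65K05, 90C25, 60J05.

## 1. INTRODUCTION

Let $H_1,H_2$ be real Hilbert spaces, let $C\subseteq H_1$ and $Q\subseteq H_2$ be nonempty, closed and convex, and let $A:H_1\to H_2$ be bounded and linear. The *Split Convex Feasibility Problem* (SCFP) of Censor and Elfving [7] is to

$$\text{find } x\in C \text{ with } Ax\in Q. \tag{1.1}$$

Its solution set $\Omega$ is the zero set of

$$f(x)=\tfrac12 d(x,C)^2+\tfrac12 d(Ax,Q)^2 .$$

The step size of Byrne's CQ algorithm [6] depends on $\|A\|$. López et al. [16] removed this dependence by using a step of Polyak type [19]. Gibali, Ha, Thuong, Trang and Vinh [10] applied such a step to $f$:

$$x^{k+1}=(1-\beta_k)x^k-\rho_k\frac{f(x^k)}{\|\nabla f(x^k)\|^2}\nabla f(x^k),\qquad \rho_k\in(0,4). \tag{1.2}$$

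For suitable $\rho_k$ and $\beta_k\to0$, they proved strong convergence to the minimum-norm solution. Their theorem gives no rate and does not distinguish between admissible choices of $\rho_k$.

Without the regularizing term, methods of this kind converge linearly under an error bound $d(x,\Omega)\le\Gamma\sqrt{2f(x)}$; see Wang et al. [23] and Bargetz et al. [3]. The standard contraction factor is $1-\mathrm{const}/(L\Gamma^2)$, where $L=1+\|A\|^2$. He et al. [13] showed that this order is attained for every constant relaxation of Polyak's step. Restarted momentum methods replace $L\Gamma^2$ by its square root [18]. All these bounds depend on the shapes of the sets through $\Gamma$, which can be arbitrarily large even for two half-planes.

Finite termination is classical for the relaxation method for finitely many linear inequalities with a full-dimensional solution set, provided that the steps are reflections or are close enough to reflections [17, 11]. For general convex sets it can be forced by adding an extra length to each step; see Kolobov, Reich and Zalas [15].

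This suggests the following question.

*Can one problem-independent choice of the parameters $\rho_k$ give the norm-free step both finite termination and acceleration on general convex sets?*

We answer it affirmatively under interiority conditions. Take $\beta_k=0$ and let the $\rho_k$ be independent and uniform on $(0,4)$. Theorem 3.1 shows that, from any starting point and with probability one, the following hold.

- If some $z\in\operatorname{int}C$ satisfies $Az\in\operatorname{int}Q$, the method reaches $\Omega$ in finitely many steps.
- Under the relative interior and closed range assumptions of Condition 3.1, the method stops or converges strongly to some $x^*\in\Omega$ with
$$\limsup_{k\to\infty}\|x^k-x^*\|^{1/k}\le\exp(-c/\sqrt\kappa).$$
The number $\kappa$ depends only on $A$ and on the closed affine hulls of $C$ and $Q$.

For example, consider $Ax=b$, $x\in C$, where $A$ has closed range and some solution lies in $\operatorname{int}C$. The asymptotic rate then has the order of Chebyshev iteration for the *unconstrained* normal equations, whatever the convex set $C$ is.

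These statements are asymptotic. We do not bound the stopping time or the initial transient, and we do not compute $c$. The limit need not have minimum norm, but any norm bound strictly above the minimum can be imposed with the same conclusions (Corollary 4.1).

The main step is Lemma 3.2: random relaxation makes the nonlinear part of the residual negligible relative to the whole residual. The iteration is then a vanishing perturbation of an iteration for a quadratic function. To handle the perturbation, we bound the rate of *every* stationary regime of the quadratic iteration.

Several ingredients come from earlier work. Raydan and Svaiter [21] proposed random relaxation of the Cauchy step for quadratics, proved convergence and observed a large speed-up; see also [8]. Combettes and Madariaga [9] analyze projection methods with random relaxations. Random steps drawn from an arcsine law built from known spectral bounds accelerate gradient descent on quadratics [14] and on separable functions [2]. The description of gradient methods by spectral measures goes back to Akaike [1]; see [20] for Hilbert spaces. The proof of Lemma 3.5 adapts an extinction argument from stochastic population models; see [5].

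Section 2 collects auxiliary facts. Section 3 contains the algorithm and its analysis. Section 4 gives applications and shows that constant relaxation fails and that the order $1/\sqrt\kappa$ cannot be improved.

## 2. PRELIMINARIES

We write $P_K$ for the metric projection onto a nonempty closed convex set $K$. It satisfies $\langle y-P_Ky,\,v-P_Ky\rangle\le0$ for $v\in K$. The function $\frac12d(\cdot,K)^2$ has the nonexpansive gradient $I-P_K$. The notation $X\lesssim Y$ means that $X$ is at most an absolute constant times $Y$.

**Lemma 2.1.** *Let $\theta_0,\theta_1,\dots$ be independent and identically distributed, let $\mathbb P(\theta_0\in J)>0$, and let $N\ge1$. Let $E_k$ be events determined by $\theta_0,\dots,\theta_{k-1}$. Almost surely, if $E_k$ occurs infinitely often, then so does $E_k\cap\{\theta_k,\dots,\theta_{k+N-1}\in J\}$.*

This is Lévy's conditional Borel–Cantelli lemma [12], applied to each residue class modulo $N$. The next lemma combines the martingale strong law with the Hájek–Rényi–Chow inequality; see [12].

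**Lemma 2.2.** *Let $\{Y_j\}$ be a martingale with $Y_0=0$ and $\mathbb E(Y_{j+1}-Y_j)^2\le v$. Then $Y_j/j\to0$ almost surely, and for $t,\varepsilon>0$,*

$$\mathbb P(Y_j>t+\varepsilon j\text{ for some }j)\le\sum_{j\ge1}\frac{v}{(t+\varepsilon j)^2}\le\frac v{\varepsilon t}.$$

A stationary law of a Markov chain is *ergodic* if it is an extreme point of the set of stationary laws. Such a law gives measure $0$ or $1$ to each invariant Borel set.

**Lemma 2.3.** *Let $\{p_j\}$ be a Feller chain on a compact metric space, and let $\Phi$ be continuous. If $\int\Phi\,d\pi\le\gamma$ for every ergodic law $\pi$, then the same holds for every stationary law, and*

$$\limsup_{n\to\infty}\ \sup_p\ \frac1n\,\mathbb E_p\sum_{j<n}\Phi(p_j)\le\gamma .$$

The first assertion follows from the Krein–Milman theorem. The second holds because every limit of expected occupation measures, with arbitrary initial states, is stationary.

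We shall also use the function

$$u(\tau)=\frac12\int_0^2\log|1-\theta\tau|\,d\theta=\Big(1-\frac1{2\tau}\Big)\log|2\tau-1|-1,\qquad\tau>0, \tag{2.1}$$

where $u(1/2)=-1$.

**Lemma 2.4.** *The function $u$ is continuous and has the following properties.*

(1) *$u\ge-2$, $|u(\tau)|\lesssim\tau^{3/8}$, and $u$ grows logarithmically at infinity.*

(2) *$u<-1$ on $(1/2,1)$, $u(1)=-1$, and $u$ is strictly increasing on $[1,\infty)$.*

(3) *There is $\tau_*>2$ such that $u<0$ on $(0,\tau_*)$ and $u>0$ on $(\tau_*,\infty)$.*

(4) *Let $\lambda$ be uniform on $(0,2/\mu)$, and let $\nu$ be a probability measure on a compact set $J\subset(0,\infty)$ on which $|\tau/\sigma-1|\le\gamma$. Then*

$$2\inf_{\tau\in J}u(\tau/\mu)\le\mathbb E\log\int(1-\lambda\tau)^2d\nu(\tau)\le2u(\sigma/\mu)+O(\sqrt\gamma),$$

*with an absolute implied constant. The second moment of the logarithm is bounded uniformly when $\mu$ and $J$ stay in a fixed compact subset of $(0,\infty)$.*

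*Proof.* Items (1)–(3) follow from (2.1). The lower bound in (4) is Jensen's inequality. For the upper bound, use

$$|1-\lambda\tau|\le|1-\lambda\sigma|+\gamma\lambda\sigma,\qquad \log(1+t)\le\sqrt t,\qquad \sup_{T>0}\frac1T\int_0^T\sqrt{\frac t{|1-t|}}\,dt<\infty .$$

Finally, the logarithm is bounded above by a constant and below by $2\int\log|1-\lambda\tau|\,d\nu$. This bounds its second moment. □

## 3. THE ALGORITHM AND ITS ANALYSIS

Let $V_C$ and $V_Q$ be the closed linear spans of $C-C$ and $Q-Q$. Put

$$K=C\times Q,\qquad V=V_C\times V_Q,\qquad Bx=(x,Ax),\qquad L=\|B\|^2 .$$

Then $f(x)=\frac12d(Bx,K)^2$. Replacing $C$ and $Q$ by their closed affine hulls turns $f$ into a quadratic function with Hessian

$$M=B^*(I-P_V)B=(I-P_{V_C})+A^*(I-P_{V_Q})A .$$

**Condition 3.1.** There are $z_0\in H_1$ and $\delta>0$ such that $Bz_0+v\in K$ whenever $v\in V$ and $\|v\|\le\delta$. Moreover, $M$ has closed range.

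In finite dimensions this says exactly that $\operatorname{ri}C\cap A^{-1}(\operatorname{ri}Q)\ne\emptyset$. Slater's condition $\operatorname{int}C\cap A^{-1}(\operatorname{int}Q)\neq\emptyset$ implies Condition 3.1 with $M=0$. If $M\ne0$, let $\sigma_{\min}>0$ and $\sigma_{\max}$ be the extreme points of its nonzero spectrum, and set

$$\kappa=\sigma_{\max}/\sigma_{\min}.$$

**Condition 3.2.** The parameters $\rho_k\in(0,4)$ are independent and identically distributed, $\mathbb P(\rho_0>2)>0$, and $\mathbb P(\rho_0<\varepsilon)>0$ for every $\varepsilon>0$.

**Algorithm 3.1.** (Randomly relaxed Polyak method for (1.1))

**Initialization:** Fix any $x^0\in H_1$ and put $k=0$.

**Iterative Step:** Evaluate $\nabla f(x^k)=(I-P_C)x^k+A^*(I-P_Q)Ax^k$. If it vanishes, stop. Otherwise draw $\rho_k$, put

$$x^{k+1}=x^k-\rho_k\frac{f(x^k)}{\|\nabla f(x^k)\|^2}\nabla f(x^k),$$

increase $k$ by one and repeat.

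A stopped sequence is continued as a constant sequence. The algorithm does not use $V$, $M$, $z_0$ or $\delta$.

For the analysis we translate the problem so that $z_0=0$. Then $K\subseteq V$, and $K$ contains the ball of radius $\delta$ in $V$. The *nonlinear residual* is $r(x)=(I-P_K)P_VBx\in V$. We have

$$2f(x)=\langle Mx,x\rangle+\|r(x)\|^2,\qquad\nabla f(x)=Mx+B^*r(x),\qquad\Omega\subseteq\ker M. \tag{3.1}$$

For $z\in\Omega$, the projection inequality gives

$$\langle\nabla f(x),x-z\rangle\ge2f(x),\qquad\langle B^*r(x),x-z\rangle\ge0,\qquad\langle B^*r(x),x\rangle\ge\delta\|r(x)\|. \tag{3.2}$$

For the last inequality, test with $\delta r(x)/\|r(x)\|\in K$. The first inequality shows that the algorithm stops exactly when $x^k\in\Omega$.

Before stopping, write

$$\theta_k=\frac{\rho_k}2,\qquad F_k=\sqrt{2f(x^k)},\qquad\ell_k=\frac{F_k^2}{\|\nabla f(x^k)\|^2},\qquad r_k=r(x^k),$$

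so that $x^{k+1}=x^k-\theta_k\ell_k\nabla f(x^k)$.

The first lemma is the usual combination of an error bound with Fejér monotonicity; compare [22, 4].

**Lemma 3.1.** *Assume Conditions 3.1 and 3.2. Almost surely, $\{x^k\}$ converges strongly to some $x^*\in\Omega$. There is a deterministic $\Gamma$ such that, before stopping,*

$$\|x^k-x^*\|\le2d(x^k,\Omega)\le2\Gamma F_k,\qquad L^{-1}\le\ell_k\le\Gamma^2 .$$

*Proof.* By (3.2), for $z\in\Omega$,

$$\|x^{k+1}-z\|^2\le\|x^k-z\|^2-\theta_k(2-\theta_k)\ell_kF_k^2. \tag{3.3}$$

In particular, $\|x^k\|\le\|x^0\|$.

Let $\|x\|\le\|x^0\|$ and $\bar x=P_{\ker M}x$. Since $M$ has closed range, (3.1) bounds $\|x-\bar x\|$ by a constant times $\sqrt{2f(x)}$. The same is then true of $\varepsilon=d(B\bar x,K)$. As $B\bar x\in V$, convexity gives $\frac\delta{\delta+\varepsilon}B\bar x\in K$. Hence $d(\bar x,\Omega)\le\varepsilon\|x^0\|/\delta$. This proves $d(x,\Omega)\le\Gamma\sqrt{2f(x)}$ for some $\Gamma$.

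The bounds on $\ell_k$ follow from $\|\nabla f(x^k)\|^2\le LF_k^2$ and $F_k^2\le\|\nabla f(x^k)\|\,d(x^k,\Omega)$. Now (3.3) yields

$$d(x^{k+1},\Omega)^2\le\Big(1-\frac{\theta_k(2-\theta_k)}{L\Gamma^2}\Big)d(x^k,\Omega)^2,$$

so $d(x^k,\Omega)\to0$ almost surely. Also by (3.3), $\|x^j-x^k\|\le2d(x^k,\Omega)$ for $j\ge k$. The remaining assertions follow. □

The next lemma removes the shapes of the sets from the problem. Its proof finds a linear functional that decreases along the iterates although their limit maximizes it over $\Omega$. Since long steps must not overshoot this maximum, the functional can decrease only slowly. Runs of short steps then show that its excess over the maximum is negligible.

**Lemma 3.2.** *Assume Conditions 3.1 and 3.2. Almost surely, either Algorithm 3.1 stops or $\|r_k\|/F_k\to0$.*

*Proof.* We need only consider runs that do not stop and have $r_k\ne0$ infinitely often.

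**Step 1. A supporting functional.** When $r_k\neq0$, put

$$g_k=P_{\ker M}B^*r_k/\|r_k\|.$$

Then $\|g_k\|\le\sqrt L$. Since $\Omega\subseteq\ker M$, (3.2) gives, for $z\in\Omega$,

$$\langle g_k,x^*-z\rangle\ge-\sqrt L\,\|x^k-x^*\|,\qquad\langle g_k,x^*\rangle\ge\delta-\sqrt L\,\|x^k-x^*\|. \tag{3.4}$$

Let $m_k$ be the minimum-norm point of the closed convex hull of $\{g_j: j\ge k,\ r_j\ne0\}$. These hulls are bounded and decreasing, and

$$\|m_j-m_k\|^2\le\|m_j\|^2-\|m_k\|^2\qquad(j\ge k).$$

Thus $m_k$ converges to a point $m\in\ker M$ that belongs to all the hulls. By (3.4), $\langle m,x^*\rangle\ge\delta$, so $m\ne0$, and

$$\langle m,z\rangle\le\langle m,x^*\rangle\qquad\text{for all }z\in\Omega. \tag{3.5}$$

Since $\langle g_k,m_k\rangle\ge\|m_k\|^2$ and $Mm=0$, for all large $k$ we have

$$e_k:=\langle m,\nabla f(x^k)\rangle=\langle m,B^*r_k\rangle\ge\tfrac12\|m\|^2\|r_k\|. \tag{3.6}$$

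Put $h_k=\langle m,x^k-x^*\rangle$. This sequence tends to zero and satisfies

$$h_{k+1}=h_k-\theta_k\ell_ke_k. \tag{3.7}$$

It is eventually nonincreasing, so $h_k\ge0$ for all large $k$.

**Step 2. Removing the dependence on the future.** Both $m$ and $x^*$ depend on the whole run, so Lemma 2.1 does not apply directly. For $w\in H_1$ and $x\notin\Omega$, define

$$h(w,x)=\inf\{\langle w,x-z\rangle: z\in\Omega,\ \|x-z\|<3d(x,\Omega)\}.$$

This function is upper semicontinuous in $x$, and it is Lipschitz in $w$ with constant $3d(x,\Omega)$. By Lemma 3.1 and (3.5), $h(m,x^k)=h_k$.

Fix $\bar\theta>1$ with $\mathbb P(\theta_0>\bar\theta)>0$. Let $\psi_k(w)$ denote either of the functions

$$\frac{h(w,x^k)}{F_k},\qquad\frac{\bar\theta\ell_k\langle w,\nabla f(x^k)\rangle-h(w,x^k)}{F_k}.$$

For fixed $w$, they are determined by $\theta_0,\dots,\theta_{k-1}$. By Lemma 3.1, they are Lipschitz in $w$ with a deterministic constant independent of $k$.

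Before stopping, each iterate is a continuous function of finitely many real parameters. Therefore all possible $g_k$, and hence all possible $m$, lie in one deterministic separable closed subspace. Apply Lemma 2.1 to the events $\{x^k\notin\Omega,\ \psi_k(w)>t\}$, with $t$ rational and $w$ in a countable dense subset of this subspace. Approximating $m$ by such points gives the following statement for each fixed $J$ with $\mathbb P(\theta_0\in J)>0$.

(R) *Almost surely, for all $\varepsilon>0$ and $N\ge1$: if $\psi_k(m)>\varepsilon$ infinitely often, then for infinitely many $k$ we have both $\psi_k(m)>\varepsilon/2$ and $\theta_k,\dots,\theta_{k+N-1}\in J$.*

**Step 3. Long steps.** We claim that

$$\bar\theta\ell_ke_k\le h_k+o(F_k). \tag{3.8}$$

Otherwise (R), with $J=(\bar\theta,2)$ and $N=1$, gives infinitely many $k$ with $\bar\theta\ell_ke_k>h_k$ and $\theta_k>\bar\theta$. For large such $k$, (3.7) gives $h_{k+1}<0$, contrary to Step 1.

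From (3.7) and (3.8) we obtain

$$h_{k+1}\ge(1-\theta_k/\bar\theta)h_k-o(F_k). \tag{3.9}$$

**Step 4. Short steps.** Since $\nabla f$ is $L$-Lipschitz, $F_{k+1}^2\le(1-2\theta_k+L\ell_k\theta_k^2)F_k^2$. Therefore

$$F_{k+1}\le\big(1-\theta_k+\tfrac12L\Gamma^2\theta_k^2\big)F_k. \tag{3.10}$$

Because $\bar\theta>1$, Condition 3.2 provides a compact interval $J\subset(0,1)$ of positive probability and a number $\gamma>1$ such that

$$1-\theta/\bar\theta\ge\gamma\big(1-\theta+\tfrac12L\Gamma^2\theta^2\big)\qquad(\theta\in J).$$

For large $k$, the ratio $\chi_k=h_k/F_k$ lies in $[0,2\Gamma\|m\|]$. By (3.9) and (3.10),

$$\chi_{k+1}\ge\gamma\chi_k-o(1)\qquad\text{whenever }\theta_k\in J .$$

If $\chi_k>\varepsilon$ infinitely often, (R) gives $\limsup\chi_k\ge\gamma^N\varepsilon/2$ for every $N$. This contradicts boundedness, so $\chi_k\to0$.

Now (3.8) and $\ell_k\ge1/L$ give $e_k/F_k\to0$, and (3.6) finishes the proof. □

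We next study the dynamics that remain when $r_k$ is discarded. **In Lemmas 3.3–3.5, $\theta$ is uniform on $(0,2)$.**

For a compact set $J\subset(0,\infty)$, let $\mathcal P(J)$ be the compact space of probability measures on $J$. For $p\in\mathcal P(J)$, put

$$\mu=\int\tau\,dp,\qquad\lambda=\frac\theta\mu,\qquad Z(p,\theta)=\int(1-\lambda\tau)^2dp,\qquad p'=T(p,\theta)=\frac{(1-\lambda\tau)^2\,p}{Z(p,\theta)} .$$

Since $Z\ge(1-\theta)^2$, the map $T$ is defined and continuous for $\theta\ne1$. It therefore defines a Feller chain. The function

$$D(p)=\frac12\int_0^2\log Z(p,\theta)\,d\theta$$

is continuous. Rescaling $J$ changes neither $D$ nor the form of the chain. A prime always denotes the value after one step.

Almost surely $1/\lambda$ is not an atom of $p$, and then $p'$ and $p$ have the same null sets. Hence, under an ergodic law $\pi$, the support of $p$ is almost surely a fixed compact set $S$. With $p$ distributed according to $\pi$, define

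$$U(\sigma)=\mathbb E\,u(\sigma/\mu).$$

**Lemma 3.3.** *For an ergodic law $\pi$, we have $\int D\,d\pi=2U(\sigma)<0$ for every $\sigma\in S$. If $\max S=1$, then $S\cap(1/2,1)=\emptyset$.*

*Proof.* Let $J$ be a small interval centered at $\sigma\in S$, and let $p_J$ be the normalized restriction of $p$ to $J$. Then

$$\log p'(J)-\log p(J)=\log\int(1-\lambda\tau)^2dp_J-\log Z .$$

The right side is integrable by Lemma 2.4(4). The two terms on the left are finite and have the same law. Truncation and dominated convergence show that their difference has mean zero. Shrinking $J$ and using Lemma 2.4(4) gives $\int D\,d\pi=2U(\sigma)$. This value is negative, because $\sigma/\mu\le1$ when $\sigma=\min S$.

Let $\max S=1$ and $1/2<\sigma<1$. Lemma 2.4(2) gives $u(\sigma/\mu)<u(1/\mu)$ for every $\mu\le1$. Thus $U(\sigma)<U(1)$, and so $\sigma\notin S$. □

**Lemma 3.4.** *There are absolute constants $s_0\in(0,1/2)$ and $c_1,c_2\in(0,1)$, with $u(1/s_0)\ge3$, such that every ergodic law with $1\in S\subset(0,s_0]\cup\{1\}$ satisfies:*

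(1) $\mathbb E\mu^{-3/8}\lesssim1$;

(2) $U(\sigma)\le-c_1$ *for* $s_0\le\sigma\le1/2$;

(3) $U(1)\le-c_2\sqrt{\min S}$.

*Proof.* If $S=\{1\}$, then $U=u$ and the assertions are immediate. Otherwise let $a=\min S$, and suppose that $S\subset[a,s]\cup\{1\}$ with $s$ small.

**Step 1. A moment bound.** Define $y>0$ by $y^2=p(\{1\})/p([a,s])$. Then

$$\frac{y^2}{1+y^2}\le\mu\le\min(1,y^2)+s,\qquad\frac y{y'}\le\frac{1+\lambda s}{|1-\lambda|}\le\frac2{|1-\lambda|}+s .$$

Since $\lambda$ is uniform on $(0,2/\mu)$ and $\mu\le1$,

$$\mathbb E\big[(y')^{-3/4}\mid p\big]\lesssim(\mu+s)^{3/4}y^{-3/4}\lesssim1+s^{3/4}y^{-3/4}. \tag{3.11}$$

For small $s$, iteration gives $\mathbb E[y_n^{-3/4}\mid p_0]\le2^{-n}y_0^{-3/4}+O(1)$. Apply Jensen's inequality to $\min(\cdot,t)$, use stationarity, and let $n\to\infty$ and then $t\to\infty$. We obtain $\mathbb Ey^{-3/4}\lesssim1$, which proves (1).

**Step 2. Small $\sigma$.** We show that there are absolute constants $\sigma_0\in(0,1/2)$ and $c_2>0$ such that

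$$U(\sigma)\le-\sigma/4-c_2\sqrt a\qquad\text{if }\sigma\le\sigma_0\text{ and }S\subset[a,\sigma]\cup\{1\}. \tag{3.12}$$

Take $s=\sigma$. In this step, $o(\cdot)$ refers to $\sigma\to0$ and is uniform in all other data. By stationarity, $U(\sigma)$ is the mean of

$$\mathbb E[u(\sigma/\mu')\mid p]=\frac1{2\sigma}\int_0^{2\sigma}G(t)\,dt,\qquad G(t)=\mathbb E\big[\log|1-t/\mu'|\ \big|\ p\big].$$

*Case 1: $\mu<\sigma^{9/10}$.* If $u(\sigma/\mu')>0$, then $\mu'<\sigma/2$, so $y'\le1$ and $\mu'\ge(y')^2/2$. Lemma 2.4(1) and (3.11) give

$$\mathbb E[u(\sigma/\mu')\mid p]\lesssim\sigma^{3/8}\sigma^{27/40}y^{-3/4}=\sigma^{21/20}y^{-3/4}.$$

These states contribute at most $o(\sigma)$ to $U(\sigma)$. By (1), their probability is $o(1)$.

*Case 2: $\mu\ge\sigma^{9/10}$.* Let $\alpha<\beta$ be the nodes of the two-point Gauss quadrature rule of $p$. They lie in $[a,1]$, and the rule has the same moments as $p$ up to order three. Since $\int(\tau-\alpha)(\tau-\beta)(1-\tau)\,dp=0$, we have $\alpha\le\sigma$. Also

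$$\beta\ge\frac1\mu\int\tau^2dp\ge1-\frac\sigma\mu=1-o(1),\qquad\frac\alpha\mu=o(1).$$

The ratio of the quadrature weights is $\eta^2=(\mu-\alpha)/(\beta-\mu)\ge\mu/2$. As $\mu'$ involves only moments up to order three,

$$\mu'=\frac{\alpha+\beta\zeta^2}{1+\zeta^2},\qquad\zeta=\eta\,\frac{1-\lambda\beta}{1-\lambda\alpha}.$$

A change of variables shows that $\zeta$ has density

$$d_0\Big(1-\frac{\alpha\zeta}{\beta\eta}\Big)^{-2}\ \text{ on }[-R,\eta],\qquad d_0=\frac{\mu(\beta-\alpha)}{2\eta\beta^2},\qquad R=\eta\,\frac{2\beta-\mu}{\mu-2\alpha}.$$

Here $\eta\le R\lesssim\eta/\mu$, so the density is $d_0(1+O(\alpha|\zeta|/\eta))=d_0(1+o(1))$. Moreover,

$$d_0\Big(\frac1\eta+\frac1R\Big)\le\frac{\mu(\beta-\mu)}{(\mu-\alpha)(2\beta-\mu)}\le\frac12+o(1). \tag{3.13}$$

For $\alpha<t\le2\sigma$, define $x>0$ by $x^2=(t-\alpha)/(\beta-t)$. Then $x^2=(1+o(1))(t-\alpha)$ and $x/\eta=o(1)$. The formula for $\mu'$ gives

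$$G(t)-G(\alpha)=-\log(1+x^2)+\mathbb E\big[\log|1-x^2/\zeta^2|\ \big|\ p\big].$$

Since $\int_0^\infty\log|1-x^2/\zeta^2|\,d\zeta=0$, for $Y\ge\eta$ we have

$$\int_0^Y\log|1-x^2/\zeta^2|\,d\zeta=(1+o(1))\frac{x^2}Y .$$

Scaling also gives $\int_0^Y\zeta\,\big|\log|1-x^2/\zeta^2|\big|\,d\zeta\lesssim xY$.

By (3.13), the constant part $d_0$ of the density therefore contributes at most $(\frac12+o(1))x^2$ to the expectation. The remaining part contributes $O(d_0\alpha xR/\eta)=O(\alpha x/\eta)=o(\sigma)$. Thus

$$G(t)\le G(\alpha)-\tfrac12(t-\alpha)+o(\sigma)\qquad(\alpha<t\le2\sigma).$$

For $t\le\alpha$ we have $G(t)\le-t\,\mathbb E[1/\mu'\mid p]\le-t$. Consequently $G(t)\le-t/2+o(\sigma)$ on $(0,2\sigma)$. On $(\sigma,2\sigma)$ we may further subtract $\frac\alpha2\mathbb E[1/\mu'\mid p]$ from this bound. Averaging over $t$ gives

$$\mathbb E[u(\sigma/\mu')\mid p]\le-\frac\sigma2+o(\sigma)-\frac\alpha4\,\mathbb E[1/\mu'\mid p]. \tag{3.14}$$

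If $|\zeta|\le\sqrt\alpha$, then $\mu'\le2\alpha$. Since $\sqrt\alpha\le\eta$, it follows that

$$\alpha\,\mathbb E[1/\mu'\mid p]\gtrsim d_0\sqrt\alpha\ge d_0\sqrt a. \tag{3.15}$$

It remains to show that $d_0\gtrsim1$ with probability $\gtrsim1$. By Lemma 3.3 and (1), $U(1)=U(a)=o(1)$ and $\mathbb E\,u(1/\mu)^2\lesssim1$. Choose an absolute $\mu_0<1$ with $u(1/\mu)\le-1/2$ on $[\mu_0,1]$. The Cauchy–Schwarz inequality gives

$$U(1)\le-\tfrac12+O\big(\mathbb P(\mu<\mu_0)^{1/2}\big),$$

so $\mathbb P(\mu<\mu_0)\gtrsim1$. By (1), there is an absolute $\mu_1>0$ with $\mathbb P(\mu_1\le\mu\le\mu_0)\gtrsim1$. For small $\sigma$, this event belongs to Case 2, and on it $\eta\lesssim1$ and $d_0\gtrsim1$.

Case 1, (3.14) and (3.15) now prove (3.12).

**Step 3. The range $\sigma_0\le\sigma\le1/2$.** We show that, for small $s$, $U$ is bounded above on this range by a negative absolute constant. Suppose not. Then there are ergodic laws with $s_n\to0$, and points $\sigma_n\to\sigma\in[\sigma_0,1/2]$, such that $\liminf U_n(\sigma_n)\ge0$.

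Put $\xi=p(\{1\})$, so that $|\mu-\xi|\le s_n$. Along a subsequence, the laws of $\xi$ converge to a law $\nu$. By Step 1, $\nu$ is carried by $(0,1]$, and uniform integrability gives $U_n(\sigma_n)\to\int u(\sigma/\xi)\,d\nu$. On each set $\{\xi\ge\varepsilon,\ |\theta-1|\ge\varepsilon\}$, the update of $\xi$ converges uniformly to

$$\xi'=\frac{\xi(1-\theta/\xi)^2}{\xi(1-\theta/\xi)^2+1-\xi}.$$

Hence $\nu$ is stationary for this update. Both $\{1\}$ and $(0,1)$ are invariant, and $u(\sigma)<0$. To reach a contradiction, it suffices to prove $\int u(\sigma/\xi)\,d\nu<0$ for a stationary law $\nu$ on $(0,1)$.

In the variable $y=\sqrt{\xi/(1-\xi)}$, the next state is the absolute value of a uniform point of $[-y-2/y,\ y]$. Thus $y$ has a bounded continuous density $q$ satisfying

$$q(z)=\int_z^\infty\omega(y)\,dy+\int_{\{y+2/y>z\}}\omega(y)\,dy,\qquad\omega(y)=\frac{y\,q(y)}{2(1+y^2)} .$$

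In particular $q(0)>0$. For $z\le2\sqrt2$, the second integral is constant. Hence $dq/dz=-\omega$ there, and

$$q(z)=q(0)(1+z^2)^{-1/4}\qquad(0\le z\le2\sqrt2). \tag{3.16}$$

For $z>2\sqrt2$, let $y_-<\sqrt2$ be the smaller root of $y+2/y=z$. The larger root is less than $z$, so

$$q(z)\ge2\int_z^\infty\omega+\int_0^{y_-}\omega .$$

By (3.16) and the identity $1+z^2=(1+y_-^2)(4+y_-^2)/y_-^2$,

$$\int_0^{y_-}\omega=q(0)\big(1-(1+y_-^2)^{-1/4}\big)\ge\frac{q(0)\,y_-^2}{4(1+y_-^2)}\ge\frac{q(0)}{1+z^2}.$$

Thus $q(z)\ge q(0)/(1+z^2)$ for $z>2\sqrt2$. This in turn gives $\int_z^\infty\omega\ge q(0)/(4(1+z^2))$. Therefore the function $W(z)=(1+z^2)q(z)/q(0)$ satisfies

$$W(z)=(1+z^2)^{3/4}\ \text{ for }z\le2\sqrt2,\qquad W(z)\ge\tfrac32\ \text{ for }z>2\sqrt2. \tag{3.17}$$

Let $v(z)=u(\sigma(1+z^{-2}))$. The integral $\int_0^{\pi/2}\log|\sin^2\phi-t|\,d\phi$ equals $-\pi\log2$ for every $t\in[0,1]$. Substituting $z=\tan\phi$ and using $2\sigma\le1$, we get

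$$\int_0^\infty\frac{v(z)}{1+z^2}\,dz=0 .$$

By Lemma 2.4(3), $v$ is positive to the left of some point $z_*$ and negative to its right, and $z_*^2<1/3$. Then $W(z_*)<4/3$, so by (3.17) the function $W-W(z_*)$ has the opposite sign to $v$. Hence

$$\int_0^\infty vq\,dz=q(0)\int_0^\infty\frac{v(z)\,(W(z)-W(z_*))}{1+z^2}\,dz<0,$$

which is the required contradiction.

Finally, choose $s_0\le\sigma_0$ small enough for Steps 1 and 3, and such that $u(1/s_0)\ge3$. Assertion (2) follows from (3.12) and Step 3. For (3), apply (3.12) at $\sigma=\max(S\setminus\{1\})$ and use Lemma 3.3. □

We now remove the restriction on the support.

**Lemma 3.5.** *There is an absolute constant $c>0$ such that every stationary law $\pi$ on $\mathcal P([\sigma_{\min},\sigma_{\max}])$ satisfies*

$$\int D\,d\pi\le-2c/\sqrt\kappa .$$

*Proof.* By Lemma 2.3, we may assume that $\pi$ is ergodic. Rescale so that $\max S=1$. Then $a=\min S\ge1/\kappa$.

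Let $a_0<s_0/2$ be a small absolute constant, to be fixed below. If $a\ge a_0$, then

$$\int D\,d\pi=2U(a)\le2\max_{[a_0,1]}u<0,$$

which suffices. Let $a<a_0$. By Lemmas 3.3 and 3.4(3), it is enough to prove that $S$ does not meet $(s_0,1/2]$.

Suppose that it does. We show that the mass of this interval dies out with positive probability, which is incompatible with stationarity.

**Step 1. Negative drift when the interval has no mass.** For $\sigma\in[s_0,1/2]$, define a continuous function on $\mathcal P([a,1])$ by

$$\Phi_\sigma(p)=2u(\sigma/\mu)-2\min_{a\le\tau\le2a}u(\tau/\mu)+2\big(D(p)-2u(1/\mu)\big).$$

Consider any ergodic law on the compact invariant set $\mathcal P_0=\mathcal P([a,s_0]\cup\{1\})$, and let $\tilde S$ be its associated support.

If $1\in\tilde S$, the last term of $\Phi_\sigma$ has mean zero by Lemma 3.3. By Lemma 3.4, the mean of $\Phi_\sigma$ is at most $-2c_1+O(a^{3/8})$. This is at most $-c_1$ when $a_0$ is small.

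If $1\notin\tilde S$, then $\mu\le s_0$. Hence $u(\sigma/\mu)\le u(1/\mu)$ and $u(1/\mu)\ge3$. Since $u\ge-2$ and $D$ has negative mean, the mean of $\Phi_\sigma$ is at most $4-6<-c_1$.

**Step 2. Negative drift near $\mathcal P_0$.** Partition $(s_0,1/2]$ into finitely many intervals $J_i\subset[\sigma_i,(1+\gamma)\sigma_i]$, with $\sigma_i\in[s_0,1/2]$. Intervals of zero mass keep zero mass and are ignored. Put

$$\Psi_i(p)=\log p(J_i)-\log p([a,2a])-2\log p(\{1\}).$$

The last two masses are positive $\pi$-almost surely, because $a=\min S$ and $1$ is isolated in $S$. Note that $p(J_i)\le e^{\Psi_i(p)}$.

By Lemma 2.4(4), the increments of $\Psi_i$ have uniformly bounded conditional second moments. For small $\gamma$, the same lemma gives

$$\mathbb E[\Psi_i(p')-\Psi_i(p)\mid p]\le\Phi_{\sigma_i}(p)+c_1/4 .$$

By Step 1 and Lemma 2.3, there is $n$ such that $\mathbb E_p\sum_{j<n}\Phi_{\sigma_i}(p_j)\le-3c_1n/4$ for all $i$ and all $p\in\mathcal P_0$. By the Feller property, the bound $-c_1n/2$ holds in a neighborhood of $\mathcal P_0$. A measure on $S$ lies in this neighborhood if its mass on $(s_0,1/2]$ is small enough. Hence there is $t_0$ such that

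$$\max_i\Psi_i(p)\le-t_0\quad\Longrightarrow\quad\mathbb E_p\Psi_i(p_n)-\Psi_i(p)\le-c_1n/4\ \text{ for all }i. \tag{3.18}$$

Apply Lemma 2.2, with $\varepsilon=c_1n/8$, to the martingale parts of the sequences $\{\Psi_i(p_{jn})\}_j$. For some $t$ independent of the initial state, with probability at least $1/2$ all these martingales stay below $t+\varepsilon j$. If $\max_i\Psi_i(p_0)\le-t_0-t$, then on this event (3.18) gives, by induction,

$$\Psi_i(p_{jn})\le-t_0-\varepsilon j\qquad\text{for all }i\text{ and }j .$$

In particular, $p_{jn}((s_0,1/2])\to0$.

**Step 3. Reaching such an initial state.** At every step, the event $2-a<\lambda<2$ has conditional probability at least $a^2/2$. On this event $Z\le1$, and the increment of every $\Psi_i$ is at most

$$2\log(1-s_0)-2\log(1-4a)-4\log(1-a).$$

This number is negative when $a_0$ is small. A sufficiently long run of such steps therefore leads to $\max_i\Psi_i\le-t_0-t$, at a time that we may take to be a multiple of $n$.

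Thus, for the chain started from $\pi$, we have $p_{jn}((s_0,1/2])\to0$ with positive probability. But these random variables are strictly positive and identically distributed, so this is impossible by Fatou's lemma. □

We can now prove the main theorem.

**Theorem 3.1.** *Assume Conditions 3.1 and 3.2, and fix any $x^0\in H_1$. Almost surely, the sequence generated by Algorithm 3.1 converges strongly to a point $x^*\in\Omega$, and the following hold.*

(a) *If $M=0$, in particular if $\operatorname{int}C\cap A^{-1}(\operatorname{int}Q)\ne\emptyset$, the algorithm stops at a solution after finitely many steps.*

(b) *If $M\ne0$ and the $\rho_k$ are uniform on $(0,4)$, then*

$$\limsup_{k\to\infty}\|x^k-x^*\|^{1/k}\le\exp(-c/\sqrt\kappa),$$

*where $c>0$ is an absolute constant.*

*Proof.* Convergence is Lemma 3.1. If $M=0$, then $\|r_k\|=F_k$ by (3.1), so Lemma 3.2 proves (a).

For (b), put $v_k=M^{1/2}x^k\in(\ker M)^\perp$. Let $p_k$ be the spectral measure of $M$ at $v_k/\|v_k\|$, and let $\mu_k$ be its mean. When $v_k=0$, assign a fixed value to $p_k$. Thus $p_k\in\mathcal P:=\mathcal P([\sigma_{\min},\sigma_{\max}])$, and $p_k$ is determined by $\theta_0,\dots,\theta_{k-1}$.

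Apply Lemma 2.2 to a countable dense family of continuous functions on $\mathcal P\times[0,2]$. It shows that, almost surely, every limit point of the empirical laws of $(p_k,\theta_k)$ has the form $\pi\otimes\mathrm{Unif}(0,2)$. Fix a run that has this property, satisfies Lemmas 3.1 and 3.2, and does not stop.

By (3.1) and Lemma 3.2, $\|v_k\|/F_k\to1$ and $\nabla f(x^k)=Mx^k+o(\|v_k\|)$. Since $\mu_k=\|Mx^k\|^2/\|v_k\|^2\ge\sigma_{\min}$, it follows that $\ell_k\mu_k\to1$ and

$$v_{k+1}=\Big(I-\frac{\theta_k}{\mu_k}M\Big)v_k+o(\|v_k\|).$$

Consequently,

$$\frac{\|v_{k+1}\|^2}{\|v_k\|^2}=Z(p_k,\theta_k)+o(1). \tag{3.19}$$

Also, for each $\varepsilon\in(0,1)$, the total variation distance between $p_{k+1}$ and $T(p_k,\theta_k)$ tends to zero along the indices with $|\theta_k-1|\ge\varepsilon$. The remaining indices have density $\varepsilon$. The sequences $\{p_k\}$ and $\{p_{k+1}\}$ have the same empirical limits, and $T$ is continuous for $\theta\ne1$. Hence each limit law $\pi$ is stationary.

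Choose a subsequence along which $n^{-1}\log\|v_n\|^2$ tends to its upper limit and the empirical laws converge. By (3.19), for every $\varepsilon>0$,

$$\limsup_{n\to\infty}\frac1n\log\|v_n\|^2\le\int\frac12\int_0^2\log\big(Z(p,\theta)+\varepsilon\big)\,d\theta\,d\pi(p).$$

As $\varepsilon\downarrow0$, the right side tends to $\int D\,d\pi$, which is at most $-2c/\sqrt\kappa$ by Lemma 3.5. Since $\|x^k-x^*\|\le2\Gamma F_k$ and $F_k/\|v_k\|\to1$, assertion (b) follows. □

**Remark 3.1.** (1) The proofs use only the representation $f(x)=\frac12d(Bx,K)^2$. Theorem 3.1 therefore covers any finite system $A_ix\in Q_i$ that satisfies Condition 3.1, with

$$f(x)=\tfrac12\sum_id(A_ix,Q_i)^2,\qquad M=\sum_iA_i^*(I-P_{V_{Q_i}})A_i .$$

(2) Near $z_0$, the function $f$ coincides with its quadratic part. When $M\neq0$, every error bound constant valid near $z_0$ therefore satisfies $L\Gamma^2\ge\kappa$. In the asymptotic rate, Theorem 3.1(b) replaces $L\Gamma^2$ by $\sqrt\kappa$, up to an absolute factor.

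## 4. APPLICATIONS AND ILLUSTRATIONS

Let $x^\dagger$ be the minimum-norm solution of (1.1), which is the target of [10].

**Corollary 4.1.** *Assume Conditions 3.1 and 3.2, and let $t>\|x^\dagger\|$. Run Algorithm 3.1 with $f(x)+\frac12\max(\|x\|-t,0)^2$ in place of $f$. Then the conclusions of Theorem 3.1 hold with the same $M$, and the limit satisfies $\|x^*\|\le t$. In particular, the bound in (b) does not deteriorate as $t\downarrow\|x^\dagger\|$.*

*Proof.* We have added the constraint $\|x\|\le t$. A ball has nonempty interior, so $M$ is unchanged. For small $\varepsilon>0$, the point $(1-\varepsilon)x^\dagger+\varepsilon z_0$ satisfies Condition 3.1 for the enlarged system. Apply Remark 3.1(1). □

**Example 4.1 (Constrained linear equations).** Let $Q=\{b\}$, let $A\neq0$ have closed range, and suppose that $Az=b$ for some $z\in\operatorname{int}C$. Then $M=A^*A$. For uniform $\rho_k$, almost surely

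$$\limsup_{k\to\infty}\|x^k-x^*\|^{1/k}\le\exp\Big(-\frac c{\|A\|\,\|A^\dagger\|}\Big),$$

where $A^\dagger$ is the Moore–Penrose inverse. This includes strictly feasible linear, second-order cone and semidefinite systems.

**Example 4.2 (No constant relaxation suffices).** Fix $\rho=2\theta\in(0,4)$. Take

$$C=\mathbb R^2,\qquad Q=(-\infty,0]^2,\qquad A(x_1,x_2)=(\varepsilon x_1+x_2,\ \varepsilon x_1-x_2).$$

Slater's condition holds for every $\varepsilon>0$. Start at $x^0=(1,\varepsilon s)$ with $s>0$, and put $b_1=1+s$ and $b_2=\max(1-s,0)$. One step gives $x^1=(\gamma,\varepsilon\tilde s)$, where

$$\gamma=1-\theta\ell\varepsilon^2(b_1+b_2),\qquad\tilde s=s-\theta\ell(b_1-b_2),\qquad\ell=\frac{b_1^2+b_2^2}{\varepsilon^2(b_1+b_2)^2+(b_1-b_2)^2}.$$

At $\varepsilon=0$,

$$\tilde s+\gamma s=2s-\theta\,\frac{b_1^2+b_2^2}{b_1-b_2}.$$

This is negative for small $s$ and positive for large $s$. Hence, for all small $\varepsilon$, the equation $\tilde s=-\gamma s$ has a root $s$ in a fixed compact subinterval of $(0,\infty)$. For this starting point, symmetry and homogeneity give

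$$x^k=\gamma^k\big(1,(-1)^k\varepsilon s\big),\qquad0<1-\gamma=O(\varepsilon^2).$$

The method with constant $\rho$ thus never stops, and its convergence factor can be arbitrarily close to one. By Theorem 3.1(a), the randomly relaxed method stops almost surely on each of these problems.

**Example 4.3 (The order $1/\sqrt\kappa$ is sharp).** Let $\kappa>1$ and $H_1=H_2=L_2[1,\kappa]$. Take $C=H_1$, $Q=\{0\}$, $(Ax)(t)=\sqrt t\,x(t)$ and $x^0\equiv1$. For any step sizes, $x^k$ is a polynomial of degree at most $k$ with value $1$ at $t=0$.

By Chebyshev's extremal theorem, its supremum norm on $[1,\kappa]$ is at least $\big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\big)^k$. Expansion in Legendre polynomials shows that this norm is at most $(k+1)(\kappa-1)^{-1/2}\|x^k\|_{L_2}$. Since $x^*=0$,

$$\liminf_{k\to\infty}\|x^k-x^*\|^{1/k}\ge\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

As $\kappa\to\infty$, the right side is $\exp(-(2+o(1))/\sqrt\kappa)$. Thus no choice of step sizes improves the order in Theorem 3.1(b).
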